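# Median Consensus Without Taking Turns: Order-Optimal Tracking for Evenly Spread Swarms on a Scheduled Acoustic Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to constant factors, how accurately an evenly spread swarm of $n$ underwater agents can track the median of its measurements over one acoustic channel. The agents are static and synchronized, their positions are known, and transmission times are fixed in advance. Every packet reaches every agent along a single path, and it is lost exactly where it overlaps another packet. Let $L\ge1$ be the travel time across the swarm in packet durations, and let $v$ bound the speed of the median. For a swarm spread evenly in $d\le3$ dimensions, the optimal tracking error is $\Theta(v(L+n/L^{d-1}))$. One-bit packets attain this bound, and packets of unlimited content cannot improve it. A three-dimensional grid with unit spacing thus achieves error $\Theta(vn^{1/3})$, whereas taking turns forces error at least $vn$.

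The upper bound rests on a new counting schedule. For any placement whose spacing exceeds an absolute constant, it gives each agent the exact sum of $n$ bits within $O(L^{7/8})$ of the earliest time that the speed of sound allows. The lower bound rests on an area law for collision channels. The results are asymptotic, and their constants are large.

## I. Introduction

Long-term monitoring of a lagoon or a lake can be entrusted to a large group of inexpensive, stationary robots. Some of their sensors will fail, so the group needs a common estimate that ignores outliers and follows the changing environment. The median of the current measurements is such an estimate. Sound is the only long-range medium available for computing it, and all robots share that medium.

Median consensus has been studied on fixed graphs [2], in open networks [3], and over random graphs with noisy observations [4]. Vasiljević, Petrović, Arbanas and Bogdan [1] brought it to acoustic communication and tested it on the aMussel robots. To avoid interference, their agents transmit one at a time in round-robin order. In their simulations on a complete graph, the settling time grows from 110 steps for 5 agents to 26,856 steps for 31 agents. This raises a basic question: how much of the slowdown is imposed by the acoustic channel itself?

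A better update rule cannot remove all of it. Any agent may hold the median, so all $n$ must be heard. For a single collision domain without propagation delay, Giridhar and Kumar [5] showed that the median costs order $n$ channel uses per computation, even with block coding. Faster aggregation is known when distant interference is attenuated [6] or when receivers can use superposed signals [7]. We assume neither.

What remains is the slowness of sound, which lets simultaneous packets reach a receiver at different times. Chitre, Motani and Shahabudeen [8] proved that throughput with propagation delays is at most $n/2$ and found geometries that attain this bound. Grokop, Tse and Yates [9] obtained nearly linear throughput for independent random delays, with bandwidth growing superexponentially in $n$. Yang, Ma and Liu [10] characterized the rate region of a given integer delay matrix. Practical protocols use known delays to overlap transmissions [11] or to line up arrivals at a gateway [12]. These works concern packet delivery. To our knowledge, the time that a large swarm in Euclidean space needs to compute over such a channel has not been determined.

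**The main contribution** of this paper is to determine that time, and with it the optimal tracking error, in the scheduled collision model of Section II.

1. If the agents are at least an absolute constant number of packet lengths apart, agent $i$ can learn the exact sum of $n$ bits by time $L_i+O(L^{7/8})$. Here $L_i\ge L/2$ is the travel time from the agent farthest from $i$. To first order, interference therefore costs nothing, although $n$ may be of order $L^3$.
2. For every placement in $d$ dimensions, the long-run throughput is $O((L+1)^{d-1})$, regardless of $n$.
3. For evenly spread swarms with $L\ge1$, the optimal tracking error is $\Theta(v(L+n/L^{d-1}))$. The optimum over all placements of $n$ agents in $d$ dimensions is $\Theta(vn^{1/d})$.

Several ingredients are borrowed. The update rule is a zooming quantizer in the spirit of [13], and aggregation along nested nets is standard. The final broadcast uses protocol sequences, an idea from [14]. Lemma 1 is a soft form of the quantitative Sard theorem [15]. The area law uses the familiar parabolic scaling of the light cone [16], and it parallels the degrees-of-freedom limit of [17], which concerns a different model. The main new step is to run all scales of the aggregation in one sweep, while the sound of the earlier scales is still in the water.

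Section II gives the model and Section III the consensus protocol. Section IV constructs the schedule. Section V proves the lower bounds and discusses the parameters, and Section VI concludes.

## II. Preliminaries

### A. Problem description

There are $n\ge2$ agents. Agent $i$ observes a real signal $z_i(t)$, $t\ge0$, and outputs an estimate $x_i(t)$. The median $m(t)$ is the $\lceil n/2\rceil$-th smallest of $z_1(t),\dots,z_n(t)$. The signals are *admissible* if

$$|m(0)|\le H,\qquad |m(t)-m(s)|\le v|t-s|\quad\text{for all }s,t,$$

where $H$ and $v>0$ are known. Only the median is constrained, so outliers may be arbitrarily large and may jump. The *tracking error* of a protocol is

$$E=\limsup_{t\to\infty}\ \sup_{z\text{ admissible}}\ \max_i|x_i(t)-m(t)|.$$

### B. Communication scheme

Agent $i$ has a fixed position $p_i\in\mathbb R^3$. The unit of time is the duration of a packet, and the unit of length is the distance that sound covers in that time. Table I lists the notation.

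**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L_i$ | largest distance from agent $i$ to another agent |
| $L$ | diameter of the swarm, $\max_iL_i$ |
| $d$ | dimension (1, 2 or 3) of an affine subspace containing the swarm |
| $\mu$ | largest number of agents in a ball of radius 1 |
| $P$ | period of the protocol |
| $c,C$ | positive absolute constants, which may change from line to line |

A packet started by agent $i$ at time $s$ is *present* at agent $j$ during

$$\big[\,s+|p_i-p_j|,\ s+|p_i-p_j|+1\,\big).$$

This includes $j=i$, so an agent cannot listen while it transmits. Agent $j\ne i$ *receives* the packet at the end of this interval if no other packet is present at $j$ during any part of it. Otherwise $j$ learns nothing about its content.

A *scheduled protocol* fixes all senders and starting times in advance, as a function of the positions, with finitely many packets in each bounded time interval. An agent's packet contents and estimates are functions of its own measurements and of the packets it has received so far. The round-robin scheme of [1] is an example. Our protocols send one bit per packet, while our lower bounds allow arbitrary contents.

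A set is *$r$-separated* if its points are at mutual distance at least $r$. By comparing volumes, a ball of radius $R$ contains at most

$$(2R/r+1)^3\tag{1}$$

points of such a set.

A swarm is *evenly spread*, with constant $A$, if $\mu\le A(1+n/L^d)$. This covers every 1-separated placement, whatever its shape. It also covers cubic grids of any density.

## III. Dynamic median consensus

Suppose that each agent holds one bit at time 0. A *counting schedule of period $P$* lets every agent learn the sum of these bits by time $P$, using one-bit packets that are present at the agents only within $[0,P)$. Copies of it can therefore be run one after another.

Given such a schedule, the agents start from $x_i^0=0$ and $h^0=H$. At time $kP$, each agent tests whether its measurement is at least its estimate, and the schedule counts the positive answers:

$$\sigma^k=\#\{j:z_j(kP)\ge x_j^k\}.$$

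The local update rule is

$$x_i^{k+1}=\begin{cases}x_i^k+h^k/2&\text{if }\sigma^k>n/2,\\ x_i^k-h^k/2&\text{otherwise,}\end{cases}\qquad h^{k+1}=\frac{h^k}2+vP.\tag{2}$$

Agent $i$ outputs $x_i^k$ during $[kP,(k+1)P)$.

**Theorem 1.** *Under rule (2), all agents hold the same estimate at all times. For all admissible signals,*

$$|x_i(t)-m(t)|\le3vP+2^{-\lfloor t/P\rfloor}H.$$

*Proof.* All agents learn the same $\sigma^k$, so they share one value $x^k$. We show by induction that $|x^k-m(kP)|\le h^k$. This holds for $k=0$.

The condition $\sigma^k>n/2$ is equivalent to $m(kP)\ge x^k$. Hence $x^{k+1}$ is the midpoint of a half of $[x^k-h^k,x^k+h^k]$ that contains $m(kP)$. The median moves by at most $vP$ in one period, which gives the claim for $k+1$.

Finally, $h^k\le2vP+2^{-k}H$, and the median moves by at most $vP$ while $x^k$ is the output. ∎

It remains to make $P$ small.

## IV. Scheduling results

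**Theorem 2.** *There are absolute constants $\rho$ and $C$ with the following property. Take any placement in $\mathbb R^3$ with $L\ge1$, and any $\rho$-separated set $S$ of agents, each holding one bit at time 0. There is a schedule of one-bit packets such that:*

- *every agent $i$ of the swarm knows the sum of these bits by time $L_i+CL^{7/8}$;*
- *no packet is present at any agent from time $2L+CL^{7/8}$ on.*

When $S$ is the whole swarm, agent $i$ cannot know the sum before time $L_i$, even on a channel without interference. The leading term is thus optimal for all agents simultaneously.

We will merge partial sums over geometrically growing distances. Waiting for silence after each scale would cost order $L$ per scale, so we do not wait. Each later reception then forbids early transmissions near a sphere around the receiver. An early sender can avoid a few such spheres by shifting its starting time. The difficulty is that the number of scales is unbounded, while the earliest senders have only a bounded time window. We prevent the spheres from accumulating by keeping them in general position.

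### A. A lemma on spheres

Let $\operatorname{vol}(u_1,\dots,u_k)$ be the $k$-dimensional volume of the parallelepiped spanned by vectors of $\mathbb R^3$. It vanishes exactly when the vectors are dependent, and in particular whenever $k=4$. For a sphere $\Sigma_l$, let $\nu_l(y)$ be the unit vector pointing from its center to $y$.

**Lemma 1.** *For all $\theta,\zeta>0$ there is $\eta=\eta(\theta,\zeta)\in(0,1/2]$ with the following property. Let $k\in\{1,2,3\}$, and let $\Sigma_1,\dots,\Sigma_k$ be spheres of radius at least 2. Call $\tau\in[2,3]$ bad if some $y\in\mathbb R^3$ satisfies*

$$\big||y|-\tau\big|\le\eta,\qquad\operatorname{dist}(y,\Sigma_l)\le\eta\quad(1\le l\le k),$$

$$\operatorname{vol}(\nu_1(y),\dots,\nu_k(y))\ge\theta,\qquad\operatorname{vol}(\nu_1(y),\dots,\nu_k(y),y/|y|)\le\eta.$$

*Then the bad values have Lebesgue measure at most $\zeta$.*

*Proof.* The bad set is compact, hence measurable. Suppose that the lemma fails. Then for some $k$ there is a sequence of $k$-tuples of spheres, with $\eta\to0$, whose bad sets have measure greater than $\zeta$. These sets are nonempty, so each sphere contains a point $a$ with $|a|\le4$.

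A sphere through $a$, with outward unit normal $u$ at $a$ and radius $1/\kappa$, is the zero set of

$$f(y)=u\cdot(y-a)+\tfrac\kappa2|y-a|^2.$$

Within distance $\eta$ of the sphere, $|f|\le2\eta$ and $|\nabla f-\nu|\le\eta$. The parameters $(a,u,\kappa)$ are bounded, since $\kappa\le1/2$. After passing to a subsequence, the $k$ polynomials therefore converge coefficientwise to polynomials $f_1,\dots,f_k$.

Let $Z$ be the set of $y\ne0$ at which all $f_l$ vanish and have independent gradients. It is a smooth manifold of dimension $3-k$. Let $K$ be the set of values $|y|\in[2,3]$ taken at points $y\in Z$ where

$$\operatorname{vol}(\nabla f_1,\dots,\nabla f_k)\ge\theta,\qquad\operatorname{vol}(\nabla f_1,\dots,\nabla f_k,y/|y|)=0.$$

The set $K$ is compact. For $k\le2$ it consists of critical values of the smooth function $|y|$ on $Z$, and these have measure zero by Sard's theorem. For $k=3$ it is countable. So some open set $U\supset K$ has measure less than $\zeta$.

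Each bad set in the sequence contains a value outside $U$. Along a further subsequence, these values converge to some $\tau\notin U$, and their witnesses $y$ converge too. Passing to the limit in the four conditions gives $\tau\in K$, a contradiction. ∎

### B. Choice of constants and aggregation stages

We now begin the proof of Theorem 2. Fix absolute constants in the following order:

$$N=21^3+3,\qquad\zeta=\frac1{12(2N)^3},$$

$$\theta_1=1,\qquad\theta_{k+1}=\min\{\theta_k,\ \eta(\theta_k,\zeta)/2\}\quad(k=1,2,3).$$

Choose an integer $\lambda\ge\max\{6/\theta_4,\,96N\}$. In this section $j$ indexes scales. Put $r_j=\lambda^j$ and $b_j=\lceil3j\log_2\lambda\rceil$. Choose $j_0\ge1$ so that

$$(2\lambda+1)^3b_j\le2^{j/2}\qquad\text{for all }j>j_0,\tag{3}$$

and set $\rho=r_{j_0}$.

Let $J\ge j_0$ be the largest index with $r_J\le\max\{\rho,L^{7/8}\}$. Then

$$L^{7/8}/\lambda<r_J\le\rho L^{7/8}.\tag{4}$$

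Put $S_{j_0}=S$. For $j_0<j\le J$, let $S_j$ be a maximal $r_j$-separated subset of $S_{j-1}$. By maximality, each agent of $S_{j-1}\setminus S_j$ can be assigned a *parent* in $S_j$ at distance less than $r_j$. In *stage $j$*, every such child sends its partial sum to its parent, which adds it to its own. Initially, an agent's partial sum is its bit.

A sum sent in stage $j$ involves only agents within $2r_{j-1}$ of the sender. By (1), it is at most $(4r_{j-1}+1)^3<r_j^3$, so it fits in $b_j$ bits. Again by (1), a parent has at most $(2\lambda+1)^3$ children in that stage. By (3), it needs to receive at most $2^{j/2}$ bits.

The reception times are taken from a sparse Cantor set,

$$D_j=\Big\{\sum_{l=0}^{j-1}e_l\lambda^l:\ e_l\in\{0,1\}\Big\}\subset[0,\,2r_j/\lambda],$$

which consists of $2^j$ integers. We will use the following property.

> **(D)** If $j'\ge j$, every subset of $D_{j'}$ of diameter at most $12r_j$ lies in the union of two translates of $D_j$.

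Indeed, two elements that differ in a digit $l\ge j+1$ are at least $(\lambda-2)r_j>12r_j$ apart. So these digits are constant on the subset, and digit $j$ takes at most two values.

A *listener* is a pair $\alpha=(a,j)$ with $a\in S_j$ and $j_0<j\le J$. Its stage is $j$ and its center is $c_\alpha=p_a$. We will choose a time $t_\alpha\in[2r_j,3r_j]$ for it. Its *slots* are the disjoint intervals

$$[t_\alpha+\delta,\ t_\alpha+\delta+1),\qquad\delta\in D_j.$$

Each bit that $a$ must receive in stage $j$ is assigned its own $\delta$. A child at position $x$ starts that packet at time $t_\alpha+\delta-|x-c_\alpha|$, so that it fills the slot exactly. We call these the packets of $\alpha$. For any choice of $t_\alpha$:

> **(W)** Packets of stage $j$ start after time $r_j$, and slots of stage $j$ end before time $4r_j\le r_{j+1}$.

Thus a child has completed its partial sum before it transmits, provided that its own slots were free of collisions.

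### C. Avoiding collisions

**Lemma 2.** *The times $t_\alpha$ can be chosen so that every packet of every stage is received in its slot.*

*Proof.* The *bundle* $B_\alpha$ of a listener of stage $j$ is the union of the spheres with center $c_\alpha$ and radii $t_\alpha+\delta$, $\delta\in D_j$. There is one sphere per slot, and all radii lie in $[2r_j,4r_j]$. Write $\nu_\alpha(x)=(x-c_\alpha)/|x-c_\alpha|$.

We process the listeners one by one, in order of nonincreasing stage. Two properties are maintained among the processed listeners.

> **(C)** No packet of one listener is present at the center of another listener during a slot of the latter.
>
> **(T)** Let $1\le k\le4$, and let $\alpha_1,\dots,\alpha_k$ be distinct listeners whose lowest stage is $j$. If $x\in\mathbb R^3$ is within $\theta_kr_j$ of each of their bundles, then $\operatorname{vol}(\nu_{\alpha_1}(x),\dots,\nu_{\alpha_k}(x))\ge\theta_k$.

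A point $x$ as in (T) is not one of the centers, so the unit vectors are defined. For $k=1$, (T) always holds. For $k=4$, it says that no such point exists. Packets of one listener occupy disjoint slots at its center, so (C) implies the lemma.

Let $\alpha$ be the next listener and let $j$ be its stage. Call a sphere of a processed listener *near* if it passes within $6r_j$ of $c_\alpha$. This notion does not depend on $t_\alpha$.

*Step 1: at most $N$ listeners have near spheres.* Those of stage $j$ have $r_j$-separated centers within $10r_j$ of $c_\alpha$. By (1), there are at most $21^3$ of them. Suppose that four listeners of higher stages had near spheres. Then $c_\alpha$ would be within $6r_j\le\theta_4r_{j+1}$ of all four bundles, contradicting (T).

The radii of the near spheres of one listener differ by at most $12r_j$. By (D), these spheres fall into at most two *groups*. Each group has at most $2^j$ spheres, whose radii differ by at most $2r_j/\lambda$.

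*Step 2: the values of $t_\alpha$ that violate (C) have measure at most $r_j/4$.* Suppose that a packet of $\alpha$, started at time $s$ from position $x$, meets the slot of a processed listener $\beta$ that begins at $t_\beta+\delta'$. Then

$$\big|\,s+|x-c_\beta|-(t_\beta+\delta')\,\big|<1.$$

By (W), $0<s$ and $s+1<4r_j$. The sphere of that slot therefore passes within $4r_j$ of $x$. Since $|x-c_\alpha|<r_j$, it is near. So at most $2^j\cdot2N2^j$ pairs of a packet and a slot can collide in this way.

Conversely, suppose that a packet of a processed listener $\beta$ meets a slot of $\alpha$. By (W), $\beta$ has stage $j$ and the packet has traveled less than $3r_j$. Hence $|c_\alpha-c_\beta|<4r_j$, and the spheres of $\beta$ are near. This leaves at most $N2^j\cdot2^j$ further pairs.

Each pair excludes an interval of length 2 for $t_\alpha$. The total excluded measure is at most $6N4^j$, which is at most $r_j/4$ because $\lambda\ge96N$.

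*Step 3: the values of $t_\alpha$ that violate (T) lie in a set of measure at most $r_j/4$.* Choose one representative sphere from each group, at most $2N$ in all. Rescale by

$$y=(x-c_\alpha)/r_j,\qquad\tau=t_\alpha/r_j.$$

The rescaled representatives have radii at least 2. For each $k\in\{1,2,3\}$ and each $k$-tuple of representatives, exclude the values $\tau$ that are bad in Lemma 1 with parameters $\theta_k$ and $\zeta$. The excluded values of $\tau$ have measure at most $3(2N)^3\zeta=1/4$.

We check that every violation has been excluded. Suppose that (T) fails at a point $x$ for $\beta_1,\dots,\beta_k,\alpha$, where $1\le k\le3$. Then $x$ is within $\theta_{k+1}r_j\le r_j$ of all these bundles. In particular $|x-c_\alpha|\le5r_j$, so the sphere of $\beta_l$ closest to $x$ is near. Let $\Sigma_l$ be the rescaled representative of its group.

Since $2/\lambda\le\theta_{k+1}$, we have

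$$\operatorname{dist}(y,\Sigma_l)\le2\theta_{k+1},\qquad\big||y|-\tau\big|\le2\theta_{k+1},$$

and $2\theta_{k+1}\le\eta(\theta_k,\zeta)$. Concentric spheres define the same unit vectors, so $\nu_l(y)=\nu_{\beta_l}(x)$. Also $y/|y|=\nu_\alpha(x)$.

Property (T) for $\beta_1,\dots,\beta_k$ applies at $x$, because their stages are at least $j$ and $\theta_{k+1}\le\theta_k$. It gives

$$\operatorname{vol}(\nu_1(y),\dots,\nu_k(y))\ge\theta_k.$$

The assumed failure gives

$$\operatorname{vol}(\nu_1(y),\dots,\nu_k(y),y/|y|)<\theta_{k+1}\le\eta(\theta_k,\zeta).$$

So $\tau$ is bad for $\Sigma_1,\dots,\Sigma_k$, and it was excluded.

Steps 2 and 3 remove at most half of $[2r_j,3r_j]$. Any remaining value of $t_\alpha$ preserves (C) and (T), which completes the induction. ∎

### D. Delivering the sum to all agents

*Proof of Theorem 2.* Run the stages with the times given by Lemma 2. (If $J=j_0$, there are no stages.) At time $T_0=4r_J$, the agents of $S_J$ hold partial sums whose total is the answer. By (W), all stage packets have passed agent $i$ by time $T_0+L_i$.

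By (1) and (4), $|S_J|=O(L^{3/8})$. Each partial sum is at most $(2L+1)^3$. Together they can be written with a fixed number $M=O(L^{3/8}\log 2L)$ of bits.

Let $q_1<\dots<q_M$ be the $(M+1)$-th through $2M$-th primes. They exceed $M$, and Chebyshev's bound gives $q_M=O(M\log2M)$. Put

$$W=2Mq_M+1=O(L^{3/4}\log^3 2L)=O(L^{7/8}).$$

The holder of bit $u$ sends a copy of it at each time $T_0+2q_ul$, $l=0,1,2,\dots$, up to time $T_0+L+W$. These packets start after all stage slots have ended.

Fix an agent $i$ and a bit $u$ held by another agent. Consider the first $M$ copies of $u$ that begin to arrive at $i$ at or after time $T_0+L_i$. Copy $l=0$ begins to arrive no later than that time. Hence all $M$ copies are sent, and they have fully arrived by time $T_0+L_i+W$. None of them meets a stage packet.

Copy $l$ of bit $u$ overlaps copy $l'$ of bit $u'\ne u$ at agent $i$ only if

$$|2(q_ul-q_{u'}l')+\delta|<1,$$

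where $\delta$ is the difference between the two senders' distances to $i$. This inequality determines the integer $q_ul-q_{u'}l'$, and hence it determines $l$ modulo $q_{u'}$. Since $q_{u'}>M$, bit $u'$ destroys at most one of the $M$ consecutive copies. There are only $M-1$ other bits, so at least one copy is received. (Copies from one sender that overlap each other are lost everywhere and can be omitted.)

Thus agent $i$ knows the sum by time $T_0+L_i+W$. No packet is present at any agent from time $T_0+2L+W+1$ on. Both claims now follow from (4). ∎

**Corollary 1.** *Every placement with $L\ge1$ has a counting schedule of period $O(\mu L)$, so rule (2) achieves $E=O(v\mu L)$. If the placement is $\rho$-separated, it achieves $E\le6vL+O(vL^{7/8})$.*

*Proof.* A ball of radius $\rho$ is covered by $O(1)$ unit balls, so each agent has $O(\mu)$ others within distance $\rho$. Greedy coloring splits the swarm into $O(\mu)$ classes that are $\rho$-separated. Apply Theorem 2 to the classes in succession, and then apply Theorem 1. A $\rho$-separated swarm needs only one class. ∎

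## V. Optimality results

### A. An area law

**Theorem 3.** *Consider any placement in a $d$-dimensional affine subspace and any schedule. Among the packets started in a time interval of length $T$, at most*

$$C(L+1)^{d-1}(T+L+1)$$

*are received by some agent.*

*Proof.* We assign to every received packet a set of sound rays of measure at least $c$, and we show that these sets are disjoint.

Identify the subspace with $\mathbb R^d$, with the origin at an agent. A *ray* is a triple $(u,y,\tau)$, where $u$ is a unit vector, $y\in u^\perp$ and $\tau\in\mathbb R$. We use surface measure in $u$ and Lebesgue measure in $y$ and $\tau$. For $d=1$, the measures in $u$ and $y$ are counting measures. Let $\Pi_u$ be the orthogonal projection onto $u^\perp$, and put $\gamma=1/7$.

Let $e$ be a received packet, started at time $s$ from position $a$. Choose one of its receivers, at position $b$. Write $b-a=\ell\omega$ with $\ell\ge0$ and $|\omega|=1$, and put $w=\sqrt{\max\{\ell,1\}}$. Let $R_e$ be the set of rays with

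$$|u-\omega|\le\gamma/w,\qquad|y-\Pi_ua|\le\gamma w,\qquad|\tau-(s-u\cdot a)|\le\gamma.\tag{5}$$

Its measure is at least $c\,w^{-(d-1)}w^{d-1}=c$, whatever the length of the hop.

For a ray in $R_e$,

$$|\Pi_u(b-a)|\le\ell|u-\omega|\le\gamma w,\qquad0\le\ell-u\cdot(b-a)=\tfrac\ell2|u-\omega|^2\le\gamma.$$

Consequently,

$$|y-\Pi_ub|\le2\gamma w,\qquad|\tau-(s+\ell-u\cdot b)|\le2\gamma.\tag{6}$$

Suppose that two distinct received packets $e$ and $e'$ share a ray, and mark the data of $e'$ with primes. The numbers $s+\ell-s'$ and $s'+\ell'-s$ add up to $\ell+\ell'$. By symmetry, we may assume that

$$\Delta:=s+\ell-s'\ge(\ell+\ell')/2.$$

Then $w,w'\le\sqrt{\max\{1,2\Delta\}}$. Put $\xi=b-a'$ and $g=|\Pi_u\xi|$. From (6) for $e$ and (5) for $e'$,

$$|\Delta-u\cdot\xi|\le3\gamma,\qquad g\le3\gamma\sqrt{\max\{1,2\Delta\}}.$$

The first inequality shows that $|\xi|$ is within $3\gamma$ of $\sqrt{\Delta^2+g^2}$. The second shows that

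$$0\le\sqrt{\Delta^2+g^2}-\Delta\le3\gamma.$$

Indeed, this difference is at most $g\le3\gamma$ if $2\Delta\le1$, and at most $g^2/(2\Delta)\le9\gamma^2$ otherwise.

Hence $\big||\xi|-\Delta\big|\le6\gamma<1$. But $e$ reaches $b$ at time $s'+\Delta$, and $e'$ reaches $b$ at time $s'+|\xi|$. The two packets overlap there, which contradicts the reception of $e$.

The sets $R_e$ are therefore disjoint. All their rays have $|y|\le2(L+1)$, with $\tau$ in one interval of length $T+2L+1$. Comparing measures proves the theorem. ∎

The resulting throughput bound $O(L^{d-1})$ is sharp for $L\ge1$. On a cubic grid with unit spacing, the counting schedule of Corollary 1 delivers a packet from each of $\Theta(L^d)$ agents in every period of length $O(L)$.

### B. The optimal tracking error

**Theorem 4.** *For any placement in a $d$-dimensional affine subspace, every scheduled protocol satisfies*

$$E\ge vL\qquad\text{and}\qquad E\ge\frac{c\,vn}{(L+1)^{d-1}}.$$

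*If no two packets are ever being transmitted at the same time, then also $E\ge vn$. These bounds hold for arbitrary packet contents, even if every individual signal has speed at most $v$.*

*Proof.* We may assume that $E$ is finite. Take $T>E/v$, and take $s\ge0$ so large that the worst-case error at time $s+T$ is less than $vT$.

Fix an agent $j$. Give $\lceil n/2\rceil-1$ of the other agents the constant signal $-vT$, and give the rest the constant signal $vT$. Compare the two runs in which

$$z_j(t)=\pm v\min\{T,\max\{0,t-s\}\}.$$

Both runs are admissible and have $m=z_j$. At time $s+T$ their medians differ by $2vT$, so every agent must output different values in the two runs.

The runs are identical at all agents other than $j$ until one of them receives a packet that $j$ started after time $s$. Therefore:

> **(R)** Every agent has a packet that is both started and received in $(s,s+T]$.

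In particular, $T\ge1$. Moreover, a difference between the runs reaches agent $i$ only along a chain of packets that begins at $j$ after time $s$. By the triangle inequality, $T\ge|p_i-p_j|$. This holds for all $i$ and $j$, so $T\ge L$.

Property (R) and Theorem 3 now give $n\le C(L+1)^{d-1}T$. If transmissions never overlap, (R) gives $T\ge n$ directly. Letting $T$ decrease to $E/v$ proves all three bounds. ∎

**Corollary 2.** *For a swarm with $L\ge1$ that is evenly spread in $d$ dimensions, the infimum of the tracking error over all scheduled protocols is*

$$\Theta\Big(v\Big(L+\frac n{L^{d-1}}\Big)\Big),$$

*with constants depending only on $A$. The infimum over all placements of $n$ agents in $\mathbb R^d$ and all scheduled protocols is $\Theta(vn^{1/d})$. Rule (2) attains both orders with one-bit packets.*

*Proof.* For an evenly spread swarm, $\mu L\le A(L+n/L^{d-1})$. Corollary 1 and Theorem 4 give the first claim.

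For the second, every placement has either $L\ge n^{1/d}$ or $L+1<2n^{1/d}$. In both cases Theorem 4 gives $E\ge cvn^{1/d}$. Conversely, $n$ points of a unit grid can be chosen with $\mu=O(1)$ and $1\le L=O(n^{1/d})$, and Corollary 1 applies. ∎

### C. Analysis of deployment parameters

Table II compares the two ways of using the channel.

**Table II. Tracking error on a cubic grid with unit spacing**

| Deployment | Any protocol that takes turns | Optimal, attained by (2) |
|---|---|---|
| Line | at least $vn$ | $\Theta(vn)$ |
| Flat seabed | at least $vn$ | $\Theta(vn^{1/2})$ |
| Water volume | at least $vn$ | $\Theta(vn^{1/3})$ |

The packet duration decides whether any gain is possible. If $L\le1$, round robin is a counting schedule of period $2n$, and it is order-optimal by Theorem 4. This is the regime of the experiments in [1], where a step lasts five seconds and the robots are close together. Once the agents are at least one packet length apart, the optimal error is $\Theta(vL)$, independently of their number.

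For clustered placements, we can compete with the best schedule for the given placement, at the cost of a guard time and a logarithmic factor.

**Proposition 1.** *Take any placement with $L\ge1$, and let $0<\varepsilon\le1$. Let $E_\varepsilon$ be the infimum of the tracking error over scheduled protocols whose packets last $1+\varepsilon$ and have arbitrary contents. With one-bit packets of unit duration, rule (2) achieves error $O(\varepsilon^{-3}E_\varepsilon\log n)$.*

*Proof.* The proofs of (R) and of $E\ge vL$ do not depend on the packet duration. Put $T=2E_\varepsilon/v$. Then $T\ge L$, and there are $n$ long packets, one per agent, that are all started and received in an interval of length $T$. Keep only these packets, shift the interval to start at 0, and shorten each packet to unit duration.

Choose a maximal $\varepsilon/2$-separated set of agents, called heads. Moving a receiver to its nearest head changes the difference of any two arrival times by less than $\varepsilon$. So that head either receives the shortened packet or is its sender. Assign the sender's bit to this head.

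By time $T+L$ the channel is silent, and the heads hold integers in $[0,n]$ with the required total. Split the heads into $O(\varepsilon^{-3})$ classes that are $\rho$-separated. Apply Theorem 2 to each class and each binary digit. This gives $P=T+O(\varepsilon^{-3}L\log n)$, and Theorem 1 finishes the proof. ∎

With somewhat wider spacing, a single count also tolerates random packet losses such as those simulated in [1].

**Proposition 2.** *Suppose that each collision-free reception is lost independently with a fixed probability $\varphi<1$. There is a constant $C_\varphi$ such that, if $L\ge1$ and the swarm is $C_\varphi(\log2L)^C$-separated, the following holds for a suitable schedule. With probability at least $1-1/(2L)$, every agent $i$ learns the exact sum of all $n$ bits by time $L_i+C_\varphi L^{7/8}\log2L$.*

*Proof.* For an integer $Q\ge1$, replace $j_0$ in Section IV by $\max\{j_0,\lceil2\log_2Q\rceil\}$. The required separation becomes $O(Q^C)$. By (3), every bit of every stage can now be assigned $Q$ slots. Lemma 2 is unaffected, since its proof allows $2^j$ packets per listener.

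In the final broadcast, replace $W$ by $QW$. Each agent then gets a collision-free copy of each bit from each of $Q$ blocks of $M$ consecutive copies.

Every required delivery of a bit now fails with probability at most $\varphi^Q$. By (1), there are at most $CL^C$ such deliveries. Choose $Q=O_\varphi(\log2L)$ and apply the union bound. The time beyond $L_i$ is $O(Q^C+QL^{7/8})=O_\varphi(L^{7/8}\log2L)$. ∎

## VI. Conclusion

Agents that share an acoustic collision channel do not have to take turns. When they are sufficiently separated, they can count exactly in asymptotically the time that sound needs to carry the data. For evenly spread swarms, the optimal error of scheduled median tracking is set by two quantities: the crossing time $L$, and the load $n/L^{d-1}$ that comes from the area law.

These are results on fundamental limits. The constant $\rho$ comes from a compactness argument and is far too large for direct use, and we report no simulations or experiments. The model leaves out multipath propagation, moving agents and data-dependent transmission times. Proposition 2 protects one count against random losses, but rule (2) has no mechanism for recovering from a failed count. Finding schedules with practical constants, and testing them in reverberant water, are the natural next steps.
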